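\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Bp}{\mathcal{B}_\psi}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Global universal approximation on weighted spaces\\ with optimal rates}
\author{Claude}
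\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a quantitative form of the global universal approximation theorem of Cuchiero, Schmocker and Teichmann for functional input neural networks. For every weighted input space, every Banach output space and every target map, we bound the number of neurons explicitly, with no growth condition on the hidden layer maps. We complement this by a lower bound on arbitrary convex sets which holds for all continuous activation functions. If the inputs are compared in a Hilbert norm, the two bounds identify the optimal rate with the entropy numbers of the input space. For Lipschitz functionals of $\alpha$-H\"older functions of $d$ variables, the optimal global error with $N$ neurons is of order $(\log N)^{-\alpha/d}$. Even on compact sets, this removes the factor $(\log\log N)^{\alpha/d}$ from the bounds of Mhaskar and Hahm and of Song et al.
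\end{abstract}

\tableofcontents

\section{Introduction}

We study how many neurons a \emph{functional input neural network (FNN)}
\begin{equation}\label{EqFNN}
\varphi(x)=\sum_{j=1}^N y_j\,\rho(h_j(x))
\end{equation}
needs in order to approximate a given map on the whole of an infinite dimensional space. Here, $\rho$ is a scalar activation function, the hidden layer maps $h_j$ belong to a prescribed family $\cH$, and the readouts $y_j$ lie in a Banach space $Y$.

Universal approximation theorems (UATs) on compact sets go back to \cite{cybenko,hornik,leshno} for Euclidean inputs and to works such as \cite{chen} for functional inputs. Cuchiero, Schmocker and Teichmann \cite[Theorem~4.13]{cst} dispensed with compactness. Their \emph{global} UAT states that FNNs are dense in a space $\Bp(X;Y)$ of maps whose growth is controlled by a weight $\psi$. Its proof uses a weighted Stone--Weierstrass theorem and gives no information on $N$. Derivatives were later included in \cite{st}, and a constructive approach to infinite dimensional networks by ridgelet transforms appears in \cite{sonoda}. Rates on unbounded Euclidean domains are proved in \cite{ns} for functions of Barron type.

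For functionals which only have a given modulus of continuity, the closest results concern compact sets. Mhaskar and Hahm \cite{mh} approximate $\lambda$-H\"older functionals on a ball of $d$-variate functions of smoothness $\alpha$ with error
\begin{equation}\label{EqOld}
O\big((\log\log N/\log N)^{\lambda\alpha/d}\big).
\end{equation}
They also prove a lower bound of order $(\log N)^{-\lambda\alpha/d}$ for methods whose parameters depend continuously on the target. Song, Fan, Chen and Zhou \cite{song} obtain \eqref{EqOld} for deep ReLU networks with $N$ weights. Further lower bounds are known for ReLU architectures \cite{ls} and for the number of bits which encode a network \cite{lanthaler}. To our knowledge, \eqref{EqOld} has not been improved for one hidden layer, and no optimal rate is known for the global problem.

Our main result, Theorem~\ref{ThmMain}, bounds the number of neurons for every $f\in\Bp(X;Y)$ on every weighted space. The bound is exponential in a \emph{resolution number}, which counts the hidden layer maps needed to determine $f$ approximately on a sublevel set of $\psi$. Only the hardest sublevel set enters the exponent, and the constants depend on nothing but $\rho$. Theorem~\ref{ThmHilbert} replaces the resolution number by the metric entropy if the metric is Hilbertian. Conversely, Theorem~\ref{ThmLower} gives a lower bound by the entropy of an arbitrary convex set, with no restriction on the continuous activation function or on the choice of parameters. Together these results yield optimal global rates, and in particular they close the gap left in \cite{mh,song}.

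Two comments on the hypotheses are in order. First, we assume that $\cH$ is closed under subtraction. In \cite{cst} only addition is required, but in that generality the density statement fails (Remark~\ref{RemSub}). Second, the bound on $N$ holds for activation functions from which a sigmoidal function can be formed, such as ReLU, tanh or GELU. Density then follows for all activation functions admitted in \cite{cst} (Corollary~\ref{CorCST}), whereas the bound itself cannot hold for all of them (Remark~\ref{RemMain}).

Several ideas in the proofs are borrowed. Writing a function as a mixture of half-spaces and sampling from it is due to Barron \cite{barron92,barron93}. That networks can approximate uniformly on all of $\R^k$ was shown by van Nuland \cite{nuland}. We combine the sublevel sets by chaining in the manner of Dudley \cite{dudley}. In the Hilbertian case we use the random projections of Johnson and Lindenstrauss \cite{jl}, reduced to finitely many as in Newman \cite{newman}. Reducing ridge functions to ridge polynomials and counting sign patterns is the method of Maiorov \cite{maiorov}. He uses orthogonal polynomials on the Euclidean ball, which we replace by averages over segments.

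\subsection{Motivational examples}

First, let $X=C^\alpha([0,1]^d)$ carry the supremum norm and the weight $\psi(x)=\exp(\beta\|x\|_\alpha^\gamma)$, with $\beta,\gamma>0$. Every $\lambda$-H\"older map $f:X\to Y$, $\lambda\in(0,1]$, admits ReLU networks with
\[
\sup_{x\in X}\frac{1}{\psi(x)}\Big\|f(x)-\sum_{j=1}^N y_j\,\rho\Big(\int x\,d\nu_j+b_j\Big)\Big\|_Y=O\big((\log N)^{-\lambda\alpha/d}\big).
\]
No continuous activation function achieves a better order uniformly over the maps with H\"older constant one.

Second, for bounded Lipschitz maps and the weight $\psi(x)=(1+\|x\|_\alpha)^\gamma$, the optimal order is $(\log N)^{-\min(1,\gamma)\alpha/d}$. Hence global approximation has the same order as approximation on a ball precisely if $\gamma\ge1$.

Third, the same orders, with $d=1$, are optimal for non-anticipative functionals of $\alpha$-H\"older paths.

\medskip
After fixing notation, we recall the weighted setting in Section~\ref{SecSetting}. Section~\ref{SecPU} constructs partitions of unity from hidden layer maps, and Section~\ref{SecUAT} derives the quantitative UATs from them. The lower bound is proved in Section~\ref{SecLower}, and Section~\ref{SecRates} contains the optimal rates.

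\subsection{Notation}

We write $|U|$ for the Lebesgue measure of $U\subseteq\R^k$, $\|u\|$ for the Euclidean norm and $\|\mu\|$ for the total variation of a signed measure. A \emph{body} is a compact convex set $B=-B\subset\R^k$ with non-empty interior. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$. It is subadditive and satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. The constants $C_0,C_1,C_2$ are absolute. Constants such as $C_\rho$ depend only on their index and may change from line to line. Finally, $a_N\asymp b_N$ means that $a_N/b_N$ stays between two positive constants for large $N$.

\section{Weighted spaces and functional input neural networks}\label{SecSetting}

Following \cite{cst}, a \emph{weighted space} $(X,\psi)$ is a completely regular Hausdorff space $X$ with a function $\psi:X\to(0,\infty)$ whose sublevel sets $K_r:=\{\psi\le r\}$ are compact. Such a function has a positive infimum, so after rescaling we assume throughout that $\psi\ge1$. For a Banach space $Y\ne\{0\}$, the space $\Bp(X;Y)$ is the closure of the bounded continuous maps under
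\[
\|f\|_{\Bp(X;Y)}:=\sup_{x\in X}\frac{\|f(x)\|_Y}{\psi(x)}.
\]
By \cite[Lemma~2.7]{cst}, every $f\in\Bp(X;Y)$ is continuous on each $K_r$ and satisfies $\sup_{X\setminus K_r}\|f\|_Y/\psi\to0$ as $r\to\infty$, and for $Y=\R$ the converse holds. In particular, for every $\eps>0$ there is $R\ge1$ with
\begin{equation}\label{EqTail}
\|f(x)\|_Y\le\eps\max(\psi(x),R)\qquad\text{for all }x\in X.
\end{equation}
If $\|f\|_Y\le A\psi^\vartheta$ with $\vartheta\in[0,1)$, one can take $R=\max\big(1,(A/\eps)^{1/(1-\vartheta)}\big)$.

\begin{definition}
A set $\cH$ of functions $X\to\R$, each continuous on every $K_r$, is an \emph{additive group} if it is closed under addition and subtraction, separates the points of $X$, and contains the constants.
\end{definition}

We fix an additive group $\cH$ and a dense vector subspace $\mathcal L\subseteq Y$. An \emph{FNN with $N$ neurons} is a map \eqref{EqFNN} with $h_j\in\cH$ and $y_j\in\mathcal L$.

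\begin{definition}
A function $\sigma\in C^0(\R)$ is \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. We call $\rho\in C^0(\R)$ \emph{sigmoid-generating} if some finite sum $\sigma(z)=\sum_{l=1}^Lw_l\rho(a_lz+b_l)$, with $a_l\in\Z$ and $w_l,b_l\in\R$, is sigmoidal.
\end{definition}

\begin{example}
Every continuous function with distinct finite limits at $\pm\infty$ is sigmoid-generating. So are ReLU, softplus, ELU, GELU and SiLU, for which $\rho(z+1)-\rho(z)$ is sigmoidal. For $\max(z,0)^k$, $k\in\N$, one takes a multiple of the $k$-th difference.
\end{example}

\begin{remark}\label{RemSub}
The families in \cite[Lemmas~4.9 and~4.11]{cst} are vector spaces, hence additive groups. Closedness under addition alone does not imply density. Indeed, take $X=\R^2$, $\psi(x)=(1+\|x\|)^2$, a sigmoidal $\rho$, and the family $\{a\cdot x+b:a\in\N_0^2,\,b\in\R\}$ of \cite[Example~4.2]{cst}. With $\psi_1(z)=1+|z|$, the hypotheses of \cite[Theorem~4.13]{cst} hold. Let $g\neq0$ be a real Schwartz function whose Fourier transform is supported in $\{\xi_1\xi_2<0\}$. For $a\in\N_0^2$, the image of $g(x)\,dx$ under $x\mapsto a\cdot x$ has Fourier transform $t\mapsto\widehat g(ta)=0$. Thus $f\mapsto\int fg\,dx$ is a non-zero continuous functional on $\Bp(\R^2;\R)$ which annihilates all networks.
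\end{remark}

\section{Partitions of unity generated by the hidden layer}\label{SecPU}

In this section, we construct partitions of unity whose members are uniformly close to networks on all of $X$. This uniformity is the reason why no growth condition on $\cH$ will be needed.

\subsection{Uniform approximation on Euclidean spaces}

We use the following consequence of the Vapnik--Chervonenkis inequality and of the fact that half-spaces in $\R^k$ have VC dimension $k+1$.

\begin{theorem}[see {\cite[Theorem~8.3.23]{vershynin}}]\label{ThmVC}
Let $P$ be a Borel probability measure on $\R^k$ and $\theta\in(0,1]$. Then there are $J\le C_0k\theta^{-2}$ points $z_1,\dots,z_J$ in the support of $P$ such that $\big|P(H)-\frac1J\#\{j:z_j\in H\}\big|\le\theta$ for every open half-space $H\subset\R^k$.
\end{theorem}

The next proposition is proved in Appendix~\ref{App}. Its bound grows only exponentially with the dimension, whatever the shape of the bodies.

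\begin{proposition}\label{PropKernel}
To every body $B$ one can assign a probability density $\kappa_B$, vanishing outside $B$, such that the following holds. Let $B\subset\R^k$ and $B'\subset\R^{k'}$ be bodies with $k,k'\le n$, and let $U\subset\R^k$ and $U'\subset\R^{k'}$ be Borel sets with $|U|\le2^k|B|$ and $|U'|\le2^{k'}|B'|$. Let $\sigma$ be sigmoidal and $\tau\in(0,1]$. Then there are $N\le C_\sigma\,n\,64^{2n}\tau^{-2}$, $a_j\in\Z^{k+k'}$ and $w_j,b_j\in\R$ with
\[
\sup_{(u,u')\in\R^{k+k'}}\Big|(\one_U*\kappa_B)(u)\,(\one_{U'}*\kappa_{B'})(u')-\sum_{j=1}^Nw_j\,\sigma\big(a_j\cdot(u,u')+b_j\big)\Big|\le\tau.
\]
\end{proposition}

\subsection{Resolution numbers}

\begin{definition}\label{DefQ}
Let $f:X\to Y$, $A\subseteq X$ and $\delta>0$. The \emph{resolution number} $Q(f,A,\delta)$ is the least $n\in\N$ for which there are $k\in\{1,\dots,n\}$, $\bh=(h_1,\dots,h_k)\in\cH^k$ and a body $D\subset\R^k$ such that
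\begin{enumerate}
\item[(Q1)] $\bh(A)$ is covered by $2^n$ translates of $D$, and
\item[(Q2)] $\|f(x)-f(x')\|_Y\le\delta$ whenever $x,x'\in A$ and $\bh(x)-\bh(x')\in D$.
\end{enumerate}
Moreover, we set $Q_\psi(f,\eps):=\sup_{r\ge1}Q(f,K_r,\eps r)$.
\end{definition}

\begin{lemma}\label{LemFinite}
For every $f\in\Bp(X;Y)$ and $\eps>0$ we have $Q_\psi(f,\eps)<\infty$.
\end{lemma}
\begin{proof}
Choose $R$ as in \eqref{EqTail} for $\eps/2$. If $r\ge R$, then $\|f\|_Y\le\eps r/2$ on $K_r$, and $\bh=0$ shows that $Q(f,K_r,\eps r)=1$. If $1\le r\le R$, then $Q(f,K_r,\eps r)\le Q(f,K_R,\eps)$. The pairs $(x,x')\in K_R^2$ with $\|f(x)-f(x')\|_Y\ge\eps$ form a compact set. It is covered by the open sets $\{|h(x)-h(x')|>\beta\}$ with $h\in\cH$ and $\beta>0$. A finite subcover gives $\bh\in\cH^k$ and a cube $D$ satisfying (Q2). As $\bh(K_R)$ is bounded, (Q1) holds for some $n\ge k$.
\end{proof}

\begin{lemma}\label{LemPU}
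Let $Q(f,A,\delta)\le n$, let $\bh$ and $D\subset\R^k$ be as in Definition~\ref{DefQ}, and put $B:=\frac14D$. There are at most $18^n$ vectors $y_i\in Y$ and Borel sets $U_i\subset\R^k$ with $|U_i|\le2^k|B|$ such that the non-negative functions $p_i:=(\one_{U_i}*\kappa_B)\circ\bh$ satisfy
\begin{enumerate}
\item $\sum_ip_i\le1$ on $X$ and $\sum_ip_i=1$ on $A$,
\item $\|f(x)-y_i\|_Y\le\delta$ whenever $x\in A$ and $p_i(x)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a maximal family of points $x_i\in A$ with $\bh(x_i)-\bh(x_j)\notin B$ for $i\ne j$. The sets $\bh(x_i)+\frac18D$ are disjoint, so by comparing volumes a translate of $D$ contains at most $9^k$ of the points $\bh(x_i)$. By (Q1), there are at most $2^n9^k\le18^n$ points. Put $y_i:=f(x_i)$ and
\[
U_i:=(\bh(x_i)+2B)\setminus\bigcup_{j<i}(\bh(x_j)+2B).
\]
These sets are disjoint, whence $\sum_ip_i\le1$. Let $x\in A$. By maximality $\bh(x)\in\bh(x_i)+B$ for some $i$, so $\bh(x)-B\subseteq\bigcup_jU_j$ and $\sum_jp_j(x)=1$. Finally, $p_i(x)>0$ implies $\bh(x)-\bh(x_i)\in3B\subseteq D$, and (ii) follows from (Q2).
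\end{proof}

\section{Quantitative universal approximation on weighted spaces}\label{SecUAT}

\subsection{Global universal approximation with a bound on the width}

We first combine the partitions of unity belonging to an increasing sequence of sets. No topology is used in this step.

\begin{proposition}\label{PropChain}
Let $\rho$ be sigmoid-generating, $f:X\to Y$, $\eps>0$ and $A_1\subseteq\dots\subseteq A_m\subseteq X$. Assume that $Q(f,A_l,\eps2^l)\le n$ for $l=1,\dots,m$ and that $\|f\|_Y\le\eps2^m$ on $A_m$. Then there is an FNN $\varphi\in\Bp(X;Y)$ with at most $C_\rho2^{40n}8^m$ neurons such that
\[
\|f-\varphi\|_Y\le4\eps2^l\ \text{ on }A_l\quad(l=1,\dots,m),\qquad\|\varphi\|_Y\le6\eps2^m\ \text{ on }X.
\]
\end{proposition}
\begin{proof}
Let $(p_i^l,y_i^l)_i$ be given by Lemma~\ref{LemPU} for $A_l$ and $\delta=\eps2^l$. Put $A_{m+1}:=A_m$, $p^{m+1}_i:=p_i^m$ and $y_i^{m+1}:=0$. Then (i) and (ii) of that lemma also hold for $l=m+1$. Define $F_l:=\sum_ip_i^ly_i^l$, so that $F_{m+1}=0$ and $\|f-F_l\|_Y\le\eps2^l$ on $A_l$. For $l\le m$ let
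\[
G_l:=\sum_{(i,j)\in I_l}p_i^l\,p_j^{l+1}\,(y_i^l-y_j^{l+1}),\qquad I_l:=\big\{(i,j):\|y_i^l-y_j^{l+1}\|_Y\le3\eps2^l\big\}.
\]
By (i), $\|G_l\|_Y\le3\eps2^l$ on all of $X$. If $x\in A_l$ and $p_i^l(x)p_j^{l+1}(x)>0$, then $(i,j)\in I_l$ by (ii). Hence $G_l=F_l-F_{l+1}$ on $A_l$. Since the sets increase, $G:=\sum_{l=1}^mG_l$ equals $F_l+\sum_{l'<l}G_{l'}$ on $A_l$. It follows that
\begin{equation}\label{EqG}
\|f-G\|_Y\le4\eps2^l-6\eps\ \text{ on }A_l,\qquad\|G\|_Y\le6\eps2^m-6\eps\ \text{ on }X.
\end{equation}

The map $G$ is a combination of at most $m\,18^{2n}$ products $p_i^lp_j^{l+1}$, and the norms of its coefficients add up to at most $6\eps2^m18^{2n}$. Let $\sigma$ be a sigmoidal function generated by $\rho$. Apply Proposition~\ref{PropKernel} to each product with $\tau:=(6\cdot2^m18^{2n})^{-1}$. Integer combinations of elements of $\cH$, shifted by constants, belong to $\cH$. We therefore obtain a map $\varphi=\sum_jv_j\,\sigma\circ h_j$, with $v_j\in Y$ and $h_j\in\cH$, which is within $\eps$ of $G$ uniformly on $X$. Its number of terms is at most
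\[
m\,18^{2n}\cdot C_\sigma\,n\,64^{2n}\cdot36\cdot4^m18^{4n}\le C_\sigma2^{40n}8^m,
\]
because $64^2\cdot18^6<2^{38}$. As $\sigma$ is bounded, we may move the $v_j$ into $\mathcal L$ at the cost of a further uniform error $\eps$, and \eqref{EqG} gives both estimates. Each $\sigma\circ h_j$ is bounded and continuous on every $K_r$, so $\varphi\in\Bp(X;Y)$. Finally, each term $v_j\,\sigma\circ h_j$ is an FNN with $L$ neurons, where $L$ depends only on $\rho$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Quantitative universal approximation on $\Bp(X;Y)$]\label{ThmMain}
Let $(X,\psi)$ be a weighted space, $\cH$ an additive group, $\mathcal L$ a dense vector subspace of $Y$, and $\rho$ sigmoid-generating. Let $f\in\Bp(X;Y)$ and $\eps>0$, and let $R\ge1$ satisfy \eqref{EqTail}. Then there is an FNN $\varphi\in\Bp(X;Y)$ with
\[
N\le C_\rho\,2^{40\,Q_\psi(f,\eps)}\,R^3<\infty
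\]
neurons such that $\|f-\varphi\|_{\Bp(X;Y)}\le8\eps$ and $\sup_X\|\varphi\|_Y\le12\eps R$.
\end{theorem}
\begin{proof}
Let $m$ be the least positive integer with $2^m\ge R$, so that $2^m\le2R$. By \eqref{EqTail} and Lemma~\ref{LemFinite}, Proposition~\ref{PropChain} applies with $A_l:=K_{2^l}$ and $n:=Q_\psi(f,\eps)$. This gives the bounds on $N$ and on $\varphi$. For $x\in K_{2^m}$, let $l\ge1$ be minimal with $x\in K_{2^l}$. Then $2^l\le2\psi(x)$, whence $\|f(x)-\varphi(x)\|_Y\le8\eps\psi(x)$. For $x\notin K_{2^m}$ we have $\|f(x)\|_Y\le\eps\psi(x)$ and $\|\varphi(x)\|_Y\le6\eps\psi(x)$.
\end{proof}

For additive groups, Theorem~\ref{ThmMain} contains \cite[Theorem~4.13]{cst}. Recall that for a weight $\psi_1$ on $\R$, a function $\rho\in C^0(\R)$ is \emph{$\psi_1$-activating} if the functions $\rho(a\,\cdot+b)$, with $a\in\N_0$ and $b\in\R$, span a dense subspace of $\mathcal B_{\psi_1}(\R;\R)$.

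\begin{corollary}\label{CorCST}
Let $\rho$ be $\psi_1$-activating and assume that $M_h:=\sup_X(\psi_1\circ h)/\psi<\infty$ for all $h\in\cH$. Then every $f\in\Bp(X;Y)$ is a limit of FNNs with activation function $\rho$.
\end{corollary}
\begin{proof}
By Theorem~\ref{ThmMain} it suffices to approximate $\sum_jy_j\,\sigma\circ h_j$, where $\sigma$ is the logistic function. Replace $\sigma$ by an element of the above span at $\mathcal B_{\psi_1}$-distance at most $\tau$. The result is an FNN, and the error is at most $\tau\sum_j\|y_j\|_YM_{h_j}$.
\end{proof}

\begin{remark}\label{RemMain}
We add three observations on Theorem~\ref{ThmMain}.
\begin{enumerate}
\item Neither $\cH\subseteq\Bp(X;\R)$ nor $M_h<\infty$ is assumed. For instance, ReLU networks may be used with arbitrarily slowly growing weights.
\item The exponential dependence on $Q_\psi$ is necessary. For Lipschitz maps in the first motivational example, Section~\ref{SecRates} shows that $Q_\psi(f,\eps)=O(\eps^{-d/\alpha})$ and $\log R=O(\log(1/\eps))$, while the worst case requires $\log N\ge c\,\eps^{-d/\alpha}$.
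\item The bound fails for some activating functions. A continuous $\rho\ne0$ with compact support is activating by \cite[Proposition~4.4]{cst}. Let $X=[0,q]$, $\psi=1$, $\cH=\{ax+b:a\in\Z,\,b\in\R\}$, $f(x)=x/q$ and $\eps=1/100$. Then $Q_\psi(f,\eps)$ and $R$ stay bounded as $q\to\infty$. However, an FNN with $N$ neurons is constant outside a set of measure $C_\rho N$, so $N$ must grow with $q$.
\end{enumerate}
\end{remark}

\subsection{Hilbertian metrics}

If the hidden layer contains the linear functionals of a Hilbert space valued feature map, covering numbers alone control the width.

\begin{theorem}[Entropy bound]\label{ThmHilbert}
Let $E\ne\{0\}$ be a Hilbert space and $\Phi:X\to E$ a map with $\langle v,\Phi(\cdot)\rangle\in\cH$ for all $v\in E$. Let $\rho$, $f$, $\eps$ and $R$ be as in Theorem~\ref{ThmMain}, and let $\|f(x)-f(x')\|_Y\le\omega(\|\Phi(x)-\Phi(x')\|_E)$ for a modulus $\omega$. Let $n\in\N$, and assume that for each $r\ge1$ the set $\Phi(K_r)$ is covered by $2^n$ closed balls of a radius $\delta_r>0$ with $\omega(\delta_r)\le\eps r$. Then there is an FNN $\varphi$ with at most $C_\rho(2^nR)^{C_1}$ neurons such that $\|f-\varphi\|_{\Bp(X;Y)}\le141\eps$.
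\end{theorem}
\begin{proof}
Choose $m$ as in the proof of Theorem~\ref{ThmMain}. Let $Z$ consist of the centers of the balls for $r=2,4,\dots,2^m$, so that $\#Z\le M:=m2^n$. Let $\Pi$ be the orthogonal projection onto a subspace $V\supseteq Z$ with $1\le\dim V\le M$. Put $\theta:=2^{-m-2}/M$ and $k:=\lceil4\log(1/\theta)\rceil\ge n$.

Let $T:V\to\R^k$ have independent $\mathcal N(0,1/k)$ entries in orthonormal bases. For $v\in V\setminus\{0\}$, the variable $k\|Tv\|^2/\|v\|_E^2$ has the $\chi_k^2$ law. By Chernoff's bound, each of the two inequalities
\begin{equation}\label{EqJL}
\tfrac12\|v\|_E\le\|Tv\|\le2\|v\|_E
\end{equation}
fails with probability at most $\exp(-k/4)\le\theta$. Each failure means that the matrix $T^*T$ lies in an open half-space. Theorem~\ref{ThmVC}, applied to the law of $T^*T$, thus gives maps $T_1,\dots,T_J:V\to\R^k$ with $J\le C_0M^2\theta^{-2}$ such that, for every $v\in V$, \eqref{EqJL} fails for at most $4\theta J$ of them.

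Call $j$ \emph{good} for $x\in X$ if $T_j$ satisfies \eqref{EqJL} for all $v=\Pi\Phi(x)-z$ with $z\in Z$. For every $x$, all but at most $2^{-m}J$ indices are good. Fix $j$ and $l\le m$, and put
\[
A_l^j:=\{x\in K_{2^l}:j\text{ is good for }x\},\qquad\bh:=T_j\Pi\Phi\in\cH^k,\qquad\delta:=\delta_{2^l}.
\]
Let $D$ be the Euclidean ball of radius $2\delta$. If $x\in A_l^j$ and $z$ is a center of level $l$ with $\|\Phi(x)-z\|_E\le\delta$, then $\bh(x)\in T_jz+D$. This proves (Q1). If also $x'\in A_l^j$ and $\bh(x)-\bh(x')\in D$, then $\|\bh(x')-T_jz\|\le4\delta$, so $\|\Pi\Phi(x')-z\|_E\le8\delta$. Moreover, $\Phi(x')$ is within $\delta$ of $Z\subseteq V$ and hence of $\Pi\Phi(x')$. Therefore $\|\Phi(x)-\Phi(x')\|_E\le10\delta$, and we conclude that $Q(f,A_l^j,10\eps2^l)\le k$.

Proposition~\ref{PropChain}, with $10\eps$ in place of $\eps$, gives FNNs $\varphi_j$ with $\|f-\varphi_j\|_Y\le40\eps2^l$ on $A_l^j$ and $\|\varphi_j\|_Y\le60\eps2^m$ on $X$. Let $\varphi:=\frac1J\sum_j\varphi_j$. If $x\in K_{2^m}$ and $l\ge1$ is minimal with $x\in K_{2^l}$, then
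\[
\|f(x)-\varphi(x)\|_Y\le40\eps2^l+2^{-m}\cdot61\eps2^m\le141\eps\psi(x).
\]
Outside $K_{2^m}$ the error is at most $61\eps\psi$. There are at most $JC_\rho2^{40k}8^m$ neurons. Since $k$ and $\log J$ are bounded by absolute multiples of $n+m$, and $2^m\le2R$, the claim follows.
\end{proof}

\section{Lower bounds for arbitrary activation functions}\label{SecLower}

We now show that, for affine hidden layer maps, the width is at least exponential in the entropy. Each neuron may even have its own activation function, chosen in dependence on the target. We rely on the following classical estimate.

\begin{theorem}[Warren, {\cite[Theorem~3]{warren}}]\label{ThmWarren}
Let $P_1,\dots,P_T$ be real polynomials of degree at most $q\ge1$ in $p\le T$ variables. Then $(\operatorname{sgn}P_1,\dots,\operatorname{sgn}P_T)$ takes at most $(4\mathrm{e}qT/p)^p$ values in $\{-1,1\}^T$.
\end{theorem}

\begin{theorem}[Lower bound on convex sets]\label{ThmLower}
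Let $K$ be a convex subset of diameter at most $\Delta$ in a normed space $(X,\|\cdot\|_0)$. Let $\omega$ be a modulus, $N\in\N$ and $0<\delta\le\Delta$. Assume that $K$ contains at least $2^{34}N^8(\Delta/\delta)^2$ points with mutual distances at least $\delta$. Then there is a bounded $f:X\to\R$, with $f(0)=0$ and $|f(x)-f(x')|\le\omega(\|x-x'\|_0)$ for all $x,x'\in X$, such that
\[
\sup_{x\in K}\Big|f(x)-\sum_{\nu=1}^Ng_\nu(\ell_\nu(x))\Big|\ge\frac{\omega(\delta)}{128}
\]
for all $g_1,\dots,g_N\in C^0(\R)$ and all linear functionals $\ell_1,\dots,\ell_N$ on $X$.
\end{theorem}
\begin{proof}
Put $m:=128N^2$, and let $\mathcal P\subseteq K$ be a finite set of points as in the hypothesis. First, we select $m$ points in general position. Let $W$ be an affine subspace of dimension at most two. Move each point of $\mathcal P$ at distance less than $\delta/4$ from $W$ to a nearest point of $W$. The balls of radius $\delta/4$ in $W$ around the resulting points are disjoint and lie in a ball of radius $\Delta+3\delta/4\le7\Delta/4$. Hence there are at most $49(\Delta/\delta)^2$ such points, which is a fraction less than $m^{-4}$ of $\mathcal P$. Draw $x_1,\dots,x_m$ independently and uniformly from $\mathcal P$. By a union bound, there is an outcome with
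\begin{equation}\label{EqGen}
\operatorname{dist}\big(x_i,\operatorname{aff}\{x_j,x_{i'},x_{j'}\}\big)\ge\delta/4\qquad\text{whenever }i\notin\{j,i',j'\}.
\end{equation}

Next, we construct the candidates for $f$. For each of the $T:=\binom m2$ pairs $\{i,j\}$ let
\[
S_{ij}:=\big\{tx_i+(1-t)x_j:t\in[\tfrac18,\tfrac78]\big\},\qquad I_{ij}(F):=\int_0^1F(tx_i+(1-t)x_j)\,dt.
\]
Consider two different pairs, labelled so that $i\notin\{i',j'\}$. For $y\in S_{i'j'}$ and $t\ge\frac18$ we have $tx_i+(1-t)x_j-y=t(x_i-y')$ with $y'\in\operatorname{aff}\{x_j,x_{i'},x_{j'}\}$. By \eqref{EqGen}, the sets $S_{ij}$ therefore have mutual distances at least $\delta/32$. Let $a:=\frac12\omega(\delta/32)$. For signs $s=(s_{ij})\in\{-1,1\}^T$, let $S^-$ be the union of the $S_{ij}$ with $s_{ij}=-1$, and put
\[
f_s(x):=\min\big(a,\,\omega(\operatorname{dist}(x,S^-))-a\big),
\]
with $f_s:=a$ if $S^-=\emptyset$. Then $f_s$ has modulus $\omega$, $|f_s|\le a$, and $f_s=s_{ij}a$ on $S_{ij}$. Consequently $s_{ij}I_{ij}(f_s)\ge\frac34a-\frac14a=\frac a2$. As $K$ is convex, every $\varphi=\sum_\nu g_\nu\circ\ell_\nu$ with $\sup_K|f_s-\varphi|<a/2$ satisfies $\operatorname{sgn}I_{ij}(\varphi)=s_{ij}$ for all pairs.

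Finally, we count the sign vectors of such sums. Let $g\in C^0(\R)$ have the primitive $G$, let $\ell$ be linear and put $z_i:=\ell(x_i)$. Then
\[
I_{ij}(g\circ\ell)=\frac{G(z_i)-G(z_j)}{z_i-z_j}\ \text{ if }z_i\ne z_j,\qquad I_{ij}(g\circ\ell)=G'(z_i)\ \text{ if }z_i=z_j.
\]
By Hermite interpolation, some polynomial of degree at most $2m-1$ has the same values and first derivatives as $G$ at all the $z_i$. We may thus replace $g$ by a polynomial of degree at most $2m-2$ without changing any $I_{ij}(g\circ\ell)$. These averages are then fixed polynomials, of degree at most $2m$, in the $z_i$ and the coefficients of $g$. Hence the $T$ numbers $I_{ij}(\varphi)$ are values of fixed polynomials of degree at most $2m$ in $p:=3mN\le T$ variables. By Theorem~\ref{ThmWarren}, at most $(4m^2)^{3mN}$ sign vectors occur. This is less than $2^T$, because
\[
12N\log_2(2m)=12N(8+2\log_2N)\le96N^2<m-1.
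\]
So some $f_s$ has distance at least $a/2\ge\omega(\delta)/128$ from every $\varphi$ on $K$. Since constants can be absorbed into $g_1$, the function $f:=f_s-f_s(0)$ has the required properties.
\end{proof}

\section{Optimal rates of global approximation}\label{SecRates}

Throughout this section, $\eta:[0,\infty)\to[1,\infty)$ is continuous, non-decreasing and unbounded, and $\omega$ is a modulus with $\omega=O(\eta^\vartheta)$ for some $\vartheta\in[0,1)$. The rates are expressed by
\[
\Omega(t):=\sup_{s>0}\frac{\omega(st)}{\eta(s)}.
\]
This function is finite and non-decreasing. It satisfies $\Omega(ct)\le c\,\Omega(t)$ for $c\ge1$, and $\Omega(t)\ge t\,\omega(1)/\eta(1)$ for $t\le1$. If $\omega(t)=t^\lambda$, then $\Omega(t)$ is a constant multiple of $t^\lambda$. If $\omega(t)=\min(t,1)$ and $\eta(s)=(1+s)^\gamma$, then $\Omega(t)$ is of order $t^{\min(1,\gamma)}$ as $t\to0$.

\subsection{Weighted normed spaces}

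As in \cite[Lemma~4.9]{cst}, let $(X,\|\cdot\|_0)$ be a normed space with a second norm $\|\cdot\|_1$ whose closed unit ball $B_1$ is $\|\cdot\|_0$-compact. We assume that $X$ is infinite dimensional. Let $\psi(x)=\eta(\|x\|_1)$, and let $\cH$ consist of the continuous affine functions on $(X,\|\cdot\|_0)$. Denote by $\mathcal F_\omega$ the set of maps $f:X\to Y$ with $f(0)=0$ and $\|f(x)-f(x')\|_Y\le\omega(\|x-x'\|_0)$. They satisfy $\|f\|_Y\le A\psi^\vartheta$ with a common constant $A$. Composing with the radial retractions onto large balls of $Y$ shows that $\mathcal F_\omega\subseteq\Bp(X;Y)$. We study
\[
E_N:=\sup_{f\in\mathcal F_\omega}\inf\big\{\|f-\varphi\|_{\Bp(X;Y)}:\varphi\text{ is an FNN with }N\text{ neurons}\big\}.
\]
The \emph{entropy number} $e_n$ is the infimum of all $\delta$ such that $B_1$ is covered by $2^n$ closed $\|\cdot\|_0$-balls of radius $\delta$ centered in $B_1$. The \emph{Gelfand width} $c_n$ is the infimum of $\sup\{\|x\|_0:x\in B_1,\ \ell_1(x)=\dots=\ell_n(x)=0\}$ over all continuous linear functionals $\ell_1,\dots,\ell_n$.

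\begin{theorem}\label{ThmRates}
For all sufficiently large $N$ the following holds.
\begin{enumerate}
\item For every $\rho\in C^0(\R)$, we have $E_N\ge\frac1{256}\Omega(e_n)$ with $n=\lceil9\log_2N\rceil$.
\item If $\rho$ is sigmoid-generating, then $E_N\le80\,\Omega(\max(e_n,c_n))$ with $n=\lfloor\frac1{41}\log_2N\rfloor$.
\item If, in addition, $\|\cdot\|_0$ is induced by an inner product, then $E_N\le282\,\Omega(e_n)$ with $n=\lfloor\frac1{C_1+1}\log_2N\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
For every $k$, the set $B_1$ contains a $\|\cdot\|_0$-ball of some radius $r_k>0$ in a $k$-dimensional subspace. Comparing volumes in that subspace gives $e_n\ge\frac12r_k2^{-n/k}$. Hence
\begin{equation}\label{EqSub}
\log(1/e_n)=o(n).
\end{equation}

For (i), let $\Delta_1$ be the $\|\cdot\|_0$-diameter of $B_1$. A maximal subset of $B_1$ with mutual distances larger than $e_n/2$ has more than $2^n$ points. By \eqref{EqSub}, we have $2^n\ge N^82^{n/9}\ge2^{34}N^8(2\Delta_1/e_n)^2$ for large $N$. Theorem~\ref{ThmLower} then applies to $K=sB_1$ and $\delta=se_n/2$, for every $s>0$. Multiply the resulting function by a unit vector of $Y$, and compose any FNN with a norming functional of that vector. Since $\psi\le\eta(s)$ on $K$, we get $E_N\ge\omega(se_n)/(256\,\eta(s))$. Now take the supremum over $s$.

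For (ii), put $\delta:=2\max(e_n,c_n)$ and $\eps:=5\,\Omega(\delta)$. Choose linearly independent continuous functionals $\bh=(\ell_1,\dots,\ell_k)$, with $1\le k\le n$, such that $\|x\|_0\le\delta\|x\|_1$ on $\ker\bh$. The set $W:=\{z:\|z\|_1\le2,\ \|z\|_0\le\delta\}$ is compact, convex, symmetric and absorbing, and $2^n$ translates of it cover $B_1$. Let $r\ge1$. If $K_r$ has at most one point, then $Q(f,K_r,\eps r)=1$. Otherwise $K_r=sB_1$ with $s>0$ and $\eta(s)\le r$, and the body $D:=\bh(sW)$ satisfies (Q1). Let $x,x'\in K_r$ and $\bh(x-x')=\bh(z)$ with $z\in sW$. Then $x-x'-z\in\ker\bh$ and $\|x-x'-z\|_1\le4s$, so $\|x-x'\|_0\le5s\delta$. For $f\in\mathcal F_\omega$ it follows that
\[
\|f(x)-f(x')\|_Y\le5\,\omega(s\delta)\le5\,\Omega(\delta)\eta(s)\le\eps r.
\]
Thus $Q_\psi(f,\eps)\le n$. By \eqref{EqSub} and the lower bound for $\Omega$, the number $R$ specified after \eqref{EqTail} satisfies $\log R=o(n)$. For large $N$, Theorem~\ref{ThmMain} therefore gives the error $8\eps\le80\,\Omega(\max(e_n,c_n))$ with at most $C_\rho2^{40n}R^3\le2^{41n}\le N$ neurons.

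For (iii), apply Theorem~\ref{ThmHilbert} to the inclusion $\Phi$ of $X$ into its completion, with $\eps:=\Omega(2e_n)$. If $K_r=sB_1$ with $s>0$, take $\delta_r:=2se_n$, and otherwise take $\delta_r$ sufficiently small. Again $\log R=o(n)$, so at most $2^{(C_1+1)n}\le N$ neurons are used for large $N$.
\end{proof}

The properties of $\Omega$ now give the exact order.

\begin{corollary}[Optimal rate]\label{CorRate}
Let $\rho$ be sigmoid-generating and $e_n\asymp n^{-a}$ for some $a>0$. If $c_n=O(n^{-a})$, or if $\|\cdot\|_0$ is induced by an inner product, then
\[
E_N\asymp\Omega\big((\log N)^{-a}\big),
\]
and no continuous activation function achieves a smaller order.
\end{corollary}

\begin{example}
Corollary~\ref{CorRate} covers the following spaces.
\begin{enumerate}
\item Let $X=C^\alpha([0,1]^d)$, $\alpha>0$, consist of the functions whose derivatives of order $\lceil\alpha\rceil-1$ are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$. Let $\|\cdot\|_1$ be its norm and $\|\cdot\|_0$ the $L^p$-norm, $1\le p\le\infty$. Then $e_n\asymp n^{-\alpha/d}$ by \cite{kt,clements}. Taking as functionals the moments of order less than $\alpha$ on the cubes of a uniform grid, Taylor's formula gives $c_n=O(n^{-\alpha/d})$. Hence $E_N\asymp\Omega((\log N)^{-\alpha/d})$, which proves the first two motivational examples. Restricting to $B_1$, with $\eta(s)=\exp(s)$, replaces \eqref{EqOld} by $O((\log N)^{-\lambda\alpha/d})$. By Theorem~\ref{ThmLower}, this is optimal on $B_1$ as well.
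\item Let $X=W^{k,p}((0,1)^d)$, with $1<p<\infty$, $k\in\N$ and $k/d>1/p-1/2$, and let $\|\cdot\|_0$ be the $L^2$-norm. Then $e_n\asymp n^{-k/d}$ by \cite{bs}, so $E_N\asymp\Omega((\log N)^{-k/d})$.
\end{enumerate}
\end{example}

\begin{remark}
We have not optimized the numerical constants. If $\|\cdot\|_0$ is not Hilbertian and $c_n$ decays more slowly than $e_n$, the bounds (i) and (ii) of Theorem~\ref{ThmRates} need not match, and we leave the exact rate open.
\end{remark}

\subsection{Non-anticipative functionals}

Theorem~\ref{ThmMain} also gives optimal rates on input spaces without linear structure. For $\alpha\in(0,1]$, let $\Lambda$ consist of the pairs $(t,x)$, where $t\in[0,1]$ and $x\in C^\alpha([0,1];\R^d)$ starts at $0$ and is constant on $[t,1]$. With the metric $d_\infty((t,x),(t',x'))=|t-t'|+\|x-x'\|_\infty$ and the weight $\psi(t,x)=\eta(\|x\|_\alpha)$, this is a weighted space, see \cite[Example~2.3]{cst}. Let $\cH$ be the additive group of the maps
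\[
(t,x)\mapsto at+\sum_{i=1}^d\int_0^t\phi_i(u)x_i(u)\,du+b,
\]
where $a,b\in\R$ and the $\phi_i$ range over a dense vector subspace of $L^1([0,1])$, for example classical neural networks. Define $\mathcal F_\omega$ and $E_N$ as before, using $d_\infty$ and the base point $(0,0)$.

\begin{corollary}
If $\rho$ is sigmoid-generating, then $E_N\asymp\Omega((\log N)^{-\alpha})$. The lower bound holds for every $\rho\in C^0(\R)$.
\end{corollary}
\begin{proof}
For the lower bound, consider maps $f(t,x)=g(x)$ and restrict to $t=1$. Then Theorem~\ref{ThmRates}~(i) applies to the H\"older paths starting at $0$, for which $e_n\asymp n^{-\alpha}$ by \cite{kt}.

For the upper bound, fix $n\in\N$ and $s\ge1$, and put $A_s:=\{(t,x):\|x\|_\alpha\le s\}$, $\delta:=sn^{-\alpha}$ and $I_k:=[\frac{k-1}n,\frac kn]$. For $k\le n$ and $i\le d$, choose $h_{k,i}\in\cH$ within $\delta/4$ of $n\int_{I_k\cap[0,t]}x_i(u)\,du$ on $A_s$. Let $\bh:=(t,(h_{k,i})_{k,i})$ and $D:=[-\frac1n,\frac1n]\times[-\delta,\delta]^{nd}$. Below, $C$ denotes constants independent of $n$, $s$ and $f\in\mathcal F_\omega$.

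Let $(t,x),(t',x')\in A_s$. If $|t-t'|\le1/(4n^2)$ and $\|x-x'\|_\infty\le\delta/4$, then $\bh(t,x)-\bh(t',x')\in D$. By the entropy estimate just quoted, $\bh(A_s)$ is thus covered by $2^{Cn}$ translates of $D$. Conversely, let $\bh(t,x)-\bh(t',x')\in D$, and let $u$ be the last grid point not exceeding $\min(t,t')$. On each $I_k\subseteq[0,u]$, the function $x_i-x_i'$ has mean at most $3\delta/2$ in absolute value and oscillation at most $2\delta$. Since $\max(t,t')\le u+2/n$, each path moves by at most $2\delta$ after time $u$. Hence the two points have $d_\infty$-distance at most $9\sqrt d\,\delta$.

We have shown that $Q(f,A_s,9\sqrt d\,\omega(sn^{-\alpha}))\le Cn$. Every $K_r$, $r\ge1$, lies in some $A_s$ with $s\ge1$ and $\eta(s)\le\eta(1)r$. Therefore $Q_\psi(f,\eps)\le Cn$ for $\eps:=9\sqrt d\,\eta(1)\Omega(n^{-\alpha})$. As $\|f\|_Y\le C\psi^\vartheta$, the number $R$ in \eqref{EqTail} can be taken polynomial in $n$. Theorem~\ref{ThmMain} gives the error $8\eps$ with $2^{Cn}$ neurons.
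\end{proof}

\appendix
\section{Proof of Proposition~\ref{PropKernel}}\label{App}

We first discretize mixtures of half-spaces, following \cite{barron92}.

\begin{lemma}\label{LemSample}
Let $\mu$ be an absolutely continuous signed measure on $\R^{k+1}$ with $\|\mu\|\le V$, let $0<\tau\le V$, and let $\sigma$ be sigmoidal. Then $u\mapsto\mu\{z:z\cdot(u,1)>0\}$ is within $\tau$, uniformly on $\R^k$, of a sum $\sum_{j=1}^Nw_j\sigma(a_j\cdot u+b_j)$ with $a_j\in\Z^k$ and $N\le C_\sigma k(V/\tau)^2$.
\end{lemma}
\begin{proof}
By the Jordan decomposition, it suffices to reach the error $\tau/V$ for an absolutely continuous probability measure $P$. Let $S:=\sup|\sigma|$ and $\theta:=\tau/((5+3S)V)$, and take $z_1,\dots,z_J$ from Theorem~\ref{ThmVC}. By tightness and absolute continuity, there is $\beta>0$ such that every slab $\{z:|z\cdot v|\le\beta\|v\|\}$, $v\ne0$, has $P$-measure at most $\theta$. Its complement consists of two open half-spaces, so the slab contains at most $3\theta J$ of the $z_j$. Choose $z_j'\in\mathbb Q^{k+1}$ with $\|z_j'-z_j\|\le\beta/2$. Then choose $a\in\N$ such that all $az_j'$ are integer vectors and $|\sigma(at)-\one_{\{t>0\}}|\le\theta$ for $|t|\ge\beta/2$.

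Let $v=(u,1)$, so that $\|v\|\ge1$. If $z_j$ lies outside the slab of $v$, then $z_j'\cdot v$ has the sign of $z_j\cdot v$ and absolute value at least $\beta/2$. Hence
\[
\Big|P\{z:z\cdot v>0\}-\frac1J\sum_{j=1}^J\sigma(az_j'\cdot v)\Big|\le\theta+\theta+3\theta(1+S)=\frac\tau V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropKernel}]
For a body $B\subset\R^k$ let $q_B:=|\tfrac12B|^{-1}\one_{B/2}*\one_{B/2}$. This function is continuous, even, non-negative and zero outside $B$, with $q_B(0)=1$ and $\int q_B=2^{-k}|B|$. Its Fourier transform is non-negative and integrable. So $q_B$ is the characteristic function of an absolutely continuous random vector $\xi$.

Fix a smooth probability density $w$ with compact support in $(1,2)$, and put
\[
\widetilde q_B(u):=\int w(s)q_B(su)\,ds,\qquad\kappa_B:=\gamma_B\,\widetilde q_B,\qquad\gamma_B:=\Big(\int\widetilde q_B\Big)^{-1}\le\frac{4^k}{|B|}.
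\]
Then $\kappa_B$ is a probability density which vanishes outside $B$. The average over dilations serves to turn cosines into profiles of bounded variation, as follows. Let $\xi'$ correspond to $B'$ and be independent of $\xi$. Then $q_B(su)q_{B'}(s'u')=\mathbb E[\cos(s\,\xi\cdot u+s'\xi'\cdot u')]$, and the substitution $s'=rs$ gives
\[
\widetilde q_B(u)\,\widetilde q_{B'}(u')=\int_{1/2}^2\mathbb E\big[\Gamma_r(\xi\cdot u+r\xi'\cdot u')\big]\,dr,\qquad\Gamma_r(t):=\int s\,w(s)w(rs)\cos(st)\,ds.
\]
Two integrations by parts show that $|\Gamma_r(t)|+|\Gamma_r'(t)|=O((1+t^2)^{-1})$, uniformly in $r\in[\frac12,2]$. Thus $\Gamma_r(y)=\int\one_{\{y>t\}}\Gamma_r'(t)\,dt$, and $\int_{1/2}^2\int|\Gamma_r'(t)|\,dt\,dr\le C_2$ for an absolute constant $C_2\ge1$. By Fubini's theorem, $(\one_U*\kappa_B)(u)\,(\one_{U'}*\kappa_{B'})(u')$ equals
\[
\gamma_B\gamma_{B'}\int_U\int_{U'}\int_{1/2}^2\int_\R\mathbb P\big[\xi\cdot(u-v)+r\xi'\cdot(u'-v')>t\big]\,\Gamma_r'(t)\,dt\,dr\,dv'\,dv.
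\]
This is $\mu\{z:z\cdot(u,u',1)>0\}$, where $\mu$ is the image of the underlying signed measure under $z=(\xi,\,r\xi',\,-\xi\cdot v-r\xi'\cdot v'-t)$. For fixed $(v,v',r)$, this map is a linear isomorphism in $(\xi,\xi',t)$, so $\mu$ is absolutely continuous. Moreover,
\[
\|\mu\|\le C_2\,\gamma_B|U|\,\gamma_{B'}|U'|\le C_2\,8^{k+k'}\le C_2\,64^n.
\]
Lemma~\ref{LemSample}, in dimension $k+k'\le2n$ and with $V=C_264^n$, completes the proof.
\end{proof}

\end{document}
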